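# Stable identifiability of additive noise models with arbitrary causes and continuous mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive noise model can usually be fitted in only one causal direction. The theorems behind this statement concern exact fits, whereas data can establish only approximate ones. We prove the approximate version, with the optimal rate. The cause may have any distribution, the mechanism need only be continuous, and the noise may have any bounded, positive $C^2$ density. Suppose that some backward model is within $\varepsilon$ in total variation and that the mechanism is $\beta$-Hölder. After blurring the cause by $O(\varepsilon)$, the joint density is then within $O(\varepsilon^\beta)$ of one explicit eight-parameter family on every bounded window. The cause is equally close to the three-dimensional exceptional space of Hoyer et al. The bounds are uniform over compact classes of models and have a consequence for arbitrary acyclic graphs. Examples show that the rate and the blurring scale are optimal, that the window is necessary, and that the known list of exactly reversible models cannot replace our family.

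## 1 Introduction

When experiments are unavailable, telling cause from effect requires an assumption that treats the two differently. A widely used one is that the effect equals a function of the cause plus independent noise. Extending the linear non-Gaussian theory [2], Hoyer et al. [1] showed that such a model rarely holds in both directions. For a fixed mechanism and noise, the log-densities of the cause that admit a backward model lie in a three-dimensional affine space. Their theorem assumes positive densities, three derivatives and a nondegeneracy condition. Under similar assumptions, Zhang and Hyvärinen [3] listed the exceptional cases, and Peters et al. [4] carried identifiability over to larger graphs.

These results do not say which models are *almost* reversible, and that is what matters for a finite sample. Janzing and Steudel [5] treated approximate models on a finite cyclic group, with bounds that deteriorate as the group grows. Jakobsen et al. [6] gave conditions for a positive identifiability gap and bounded the gap of a tree in terms of bivariate gaps and conditional mutual informations. Stability theorems also exist for independent linear forms; see [7] and its references. We know of no published result that locates the almost reversible nonlinear models on the real line.

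In this paper we locate them, with the optimal rate. The model need not be near a Gaussian or any other prescribed model. The cause need not have a density, the mechanism need not be differentiable, and the competing backward model is unrestricted. Two effects appear that the exact theory does not show. A discontinuous backward regression can conceal fine oscillations. Also, some smooth models are exponentially close to being reversible although they are only polynomially close to the list in [3].

Section 2 defines the models, and Section 3 states the results. Section 4 draws consequences for estimation, and Section 5 establishes sharpness.

## 2 Model definition

A *model* is a triple $P=(\mu,f,\nu)$ describing

$$y:=f(x)+n,\qquad x\sim\mu,\qquad n\text{ independent of }x. \tag{1}$$

Here $\mu$ is any Borel probability measure on $\mathbb R$, the function $f$ is continuous, and $f(x)$ is not almost surely constant. The noise has a bounded density $p_n=e^\nu$ with $\nu\in C^2(\mathbb R)$. We also write $P$ for the law of $(x,y)$.

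A *backward model* is the law of any pair $(g(y)+\tilde n,\,y)$ with $y,\tilde n$ independent and $g$ Borel measurable. The *gap* of $P$ is

$$\Delta(P):=\inf\{\|P-Q\|: Q\text{ is a backward model}\},$$

where $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm for densities.

Models *converge* if $\mu_k\to\mu$ weakly and $f_k,\nu_k,\nu_k',\nu_k''$ converge locally uniformly to $f,\nu,\nu',\nu''$. A *compact class* is a sequentially compact set of models whose noise densities have a common upper bound. For example, a set of models has compact closure in this sense if:

- the laws of $x$ and $n$ are tight, and the $p_n$ have a common bound;
- the functions $f,\nu,\nu',\nu''$ are locally uniformly bounded and equicontinuous;
- $E\min(1,|f(x)-f(x')|)$ is bounded away from zero, where $x'$ is an independent copy of $x$.

A *modulus* of the class is a continuous, strictly increasing, concave function $\omega$ with $\omega(0)=0$ such that, on each bounded interval $I$, all its mechanisms satisfy $|f(x)-f(x')|\le C_I\,\omega(|x-x'|)$. By equicontinuity, every compact class has a modulus. The main cases are $\omega(t)=t$ and $\omega(t)=t^\beta$.

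Finally, $\mu^t(x):=\mu((x-t,x])/t$ is the density of the cause after adding independent noise uniform on $[0,t]$.

## 3 Identifiability

We first describe the exceptional family. Consider log-densities $L(x,y)$ satisfying

$$L_{xx}=\kappa L_x^2+a_1L_x+a_0,\qquad L_{yy}=\kappa L_y^2+b_1L_y+b_0, \tag{2}$$

with real constants and the same $\kappa$ in both equations. The second equation makes all the functions $L_y(x,\cdot)$ solve one autonomous differential equation. Where $L_{yy}\neq0$ they are therefore locally translates of each other, as in a forward model. The first equation does the same for the backward direction. For a square $K=[-T,T]^2$, let $\mathcal M(K)$ be the set of functions $e^L$ with $L$ a smooth solution of some system (2) on $K$.

The solutions are explicit. Put $c_0=L(0,0)$ and $U=(1-e^{-\kappa(L-c_0)})/\kappa$, interpreted by continuity at $\kappa=0$. The first equation becomes the linear equation $U_{xx}=a_1U_x+a_0(1-\kappa U)$. Let $X_0(x)$ solve it with initial value and slope $(0,0)$, let $X_1=1-\kappa X_0$, and let $X_2$ solve its homogeneous version with initial data $(0,1)$. Define $Y_0,Y_1,Y_2$ likewise from the second equation. By uniqueness for linear equations, the solutions of (2) are exactly

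$$L_\theta=c_0-\frac1\kappa\log(1-\kappa U),\qquad U=X_0+Y_0-\kappa X_0Y_0+c_1X_2Y_1+c_2X_1Y_2+c_3X_2Y_2, \tag{3}$$

wherever $\kappa U<1$. They depend analytically on $\theta=(\kappa,a_0,a_1,b_0,b_1,c_0,c_1,c_2,c_3)$, also at $\kappa=0$. Apart from the normalization $c_0$, there are eight parameters.

The affine space of [1], obtained by integrating their differential equation along $y=0$, can be written without derivatives of $f$:

$$\mathcal A(f,\nu):=\Big\{x\mapsto-\nu(-f(x))+\alpha_0+\alpha_1x+\alpha_2\int_0^x\nu'(-f(s))\,ds\ :\ \alpha\in\mathbb R^3\Big\}.$$

We need the following description of exact reversibility.

**Proposition 1** *Let $e^L$ be a probability density with*

$$L(x,y)=\xi(x)+\nu(y-f(x))=\eta(y)+\varphi(x-g(y)), \tag{4}$$

*where all six functions are $C^2$ on $\mathbb R$ and $f$ is not constant. Then all six are $C^\infty$, the function $L$ solves (2) with $\kappa\ge0$, and $\xi\in\mathcal A(f,\nu)$. Moreover, $\nu''<0$, $\varphi''<0$ and $f'(x)g'(y)\notin\{0,1\}$ everywhere.*

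This is essentially the classification of [3] under weaker hypotheses, and densities of this type also occur in the theory of conditional specification [8]. Our main result concerns approximate reversibility.

**Theorem 1** *Let $\mathcal C$ be a compact class with modulus $\omega$, and let $K=[-T,T]^2$. There is a constant $C$ such that, for every $P=(\mu,f,\nu)\in\mathcal C$ and every $\varepsilon>\Delta(P)$, some $t\in(0,C\varepsilon]$ satisfies the following.*

*(a) For some $q\in\mathcal M(K)$,*
$$\int_K\big|\mu^t(x)\,p_n(y-f(x))-q(x,y)\big|\,dx\,dy\le C\,\omega(\varepsilon).$$

*(b) For some $\xi_*\in\mathcal A(f,\nu)$, we have $\int_{-T}^T|\mu^t-e^{\xi_*}|\le C\,\omega(\varepsilon)$.*

*(c) For some $\nu_*$ solving an equation $\nu_*''=\kappa\nu_*'^2+b_1\nu_*'+b_0$ on $[-T,T]$, we have $\int_{-T}^T|p_n-e^{\nu_*}|\le C\,\omega(\varepsilon)$.*

*Furthermore, $\Delta(P)=0$ if and only if $P$ has a density as in Proposition 1.*

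Part (b) is the stable form of the theorem of [1]. Part (a) constrains cause, mechanism and noise together, through a family that depends on none of them. For Lipschitz mechanisms, all the errors are linear in the gap.

No blurring is needed if the cause is as regular as the mechanism. Write $d_K(P):=\inf_{q\in\mathcal M(K)}\int_K|p-q|$ when $P$ has density $p$.

**Corollary 1** *Suppose also that the causes in $\mathcal C$ have densities with $\int|p_x(x-s)-p_x(x)|\,dx\le B\,\omega(|s|)$ for a common $B$. Then $d_K(P)\le C\,\omega(\Delta(P))$ on $\mathcal C$.*

The theorem also applies to larger graphs. Fix a directed acyclic graph $G$ and consider models $x_j:=f_j(x_{\mathrm{pa}(j)})+n_j$. The noises are independent and as in Section 2. Each $f_j$ is continuous and depends on each of its arguments. Define compact classes and moduli as before, through the $f_j$ and $\nu_j$. Let $D_T(\nu)$ be the infimum over $\nu_*$ of the integral in (c).

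**Corollary 2** *For every such compact class and every $T$ there is a constant $C$ with the following property. Let $P$ belong to the class. Let $Q$ be an additive noise model, with arbitrary Borel functions and noise laws, that has a causal order which is not a topological order of $G$. Then*
$$\min_{j:\ \mathrm{pa}(j)\ne\emptyset}D_T(\nu_j)\le C\,\omega(\|P-Q\|).$$

The appendices contain the proofs of these statements.

## 4 Model estimation

Consider a class as in Corollary 1 with $\omega(t)=t$, so that $\Delta(P)\ge d_K(P)/C$.

The method of [1] regresses in each direction and tests the residual for independence. For any Borel $g$, the mutual information $I(x-g(y);y)$ is the relative entropy from $P$ to a backward model. Pinsker's inequality therefore gives

$$\inf_g I(x-g(y);\,y)\ \ge\ \frac{d_K(P)^2}{2C^2}.$$

No regression function, however irregular, can reduce the backward dependence below this level.

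A sample size bound also follows. Given $\delta>0$, let $s=\delta/(8C)$, and take an $s$-net of $\mathcal C$ in total variation, of size $\mathcal N$. Add the mirror images obtained by exchanging $x$ and $y$, and select among these $2\mathcal N$ densities by the minimum distance estimate. By [12, Theorem 6.3], its $L^1$ error is at most three times that of the best candidate plus four times the largest empirical deviation on at most $4\mathcal N^2$ fixed sets. With $m$ observations, Hoeffding's inequality bounds the error by $7s$ with probability at least $1-8\mathcal N^2e^{-2ms^2}$. If $d_K(P)\ge\delta$, every mirror image is at distance at least $8s$ from $P$, so on this event the selected direction is correct.

## 5 Examples

In each example, a sequence of models together with its linear Gaussian limit forms a compact class. We take $K=[-1,1]^2$ unless stated otherwise, and $c$ denotes positive constants.

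We use three facts. For a solution of (2), $L_x$ is monotone in $x$, so $L(\cdot,y)$ is convex or concave. Also, $L_{xy}$ cannot change sign, since

$$(L_{xy})_x=(2\kappa L_x+a_1)L_{xy},\qquad (L_{xy})_y=(2\kappa L_y+b_1)L_{xy}.$$

Finally, $|p-q|\ge\frac p2\min(1,|\log p-\log q|)$ for positive numbers $p,q$.

**The rate and the blurring scale are optimal.** Take standard normal noise and

$$f(x)=x+s_1\sin\lambda x,\qquad p_x(x)\propto e^{-f(x)^2/2}(1+s_2\sin\lambda x),$$

with $0\le s_1,s_2\le\frac12$ and $\lambda\to\infty$ through the integers. Then

$$p(x,y)\propto e^{-y^2/4}\,e^{-(f(x)-y/2)^2}(1+s_2\sin\lambda x).$$

Replace $y/2$ by the nearest multiple $g(y)$ of $2\pi/\lambda$. This changes $p$ by $O(1/\lambda)$ in $L^1$ and makes the last two factors a function of $x-g(y)$. Hence $\Delta=O(1/\lambda)$.

First let $s_1=2\pi\lambda^{-\beta}$ and $s_2=0$, where $0<\beta\le1$. The class has modulus $t^\beta$. The increment $f(x+\pi/\lambda)-f(x)$ is at most $-s_1/2$ when $\sin\lambda x\ge\frac12$, and at least $s_1$ when $\sin\lambda x\le-\frac12$. However the cause is blurred, this increment equals the mixed difference of the log-density over $[x,x+\pi/\lambda]\times[y,y+1]$. The mixed differences of $\log q$ have one sign. So for all $t\le1$ and $q\in\mathcal M(K)$, the error in Theorem 1(a) is at least $c\lambda^{-\beta}$. The order $\varepsilon^\beta$ is attained.

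Next let $s_1=0$ and $s_2=\frac12$. The second difference of $\log p$ in $x$, with step $\pi/\lambda$, is

$$-\frac{2\pi^2}{\lambda^2}+2\log\frac{2-\sin\lambda x}{2+\sin\lambda x}.$$

It exceeds $c$ on a fixed proportion of the values of $x$, and is below $-c$ on another. Thus $d_K(P)\ge c$. Blurring by $t=o(1/\lambda)$ changes $p$ by $o(1)$, so $t$ cannot be taken to be $o(\varepsilon)$.

**The exactly reversible models are not enough.** Write

$$\cos x\cos y+\tfrac12\sin x\sin y=R(x)\cos(y-F(x)),$$

with $R>0$, $F$ smooth and $F(0)=0$. Note that $|F(x)|\le|x|$ on $[-1,1]$. For large integers $M$, let $f(x)=\sqrt M\,F(x/\sqrt M)$. On $|z|\le\sqrt M$, take the unnormalized densities of cause and noise to be $R(z/\sqrt M)^M$ and $\cos^M(z/\sqrt M)$. Extend both to smooth positive functions bounded by $e^{-cz^2}$.

The joint density is symmetric in $x,y$ on the square $|x|,|y|\le\sqrt M/2$, whose complement has probability $O(e^{-cM})$. Its mirror image is a backward model, so $\Delta=O(e^{-cM})$.

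Now fix $x$, put $h=\frac14$, and for a log-density $L$ define

$$\Gamma(y):=2L(x,y)-L(x,y+h)-L(x,y-h)=-\int(h-|s|)_+L_{yy}(x,y+s)\,ds.$$

For a density of Proposition 1 we have $(\log|\nu''|)''=2\kappa\nu''\le0$. Then $\Gamma$ is a convolution of log-concave functions, and $\Gamma(y-h)\Gamma(y+h)\le\Gamma(y)^2$. In the example, $-L_{yy}=\sec^2((y-f(x))/\sqrt M)$ near $K$, which gives

$$\Gamma(y-h)\Gamma(y+h)-\Gamma(y)^2=2h^6/M+O(M^{-2}).$$

For all $|x|\le1$ and $|y|\le\frac12$, the two log-densities must therefore differ by at least $c/M$ at one of the points $(x,y+jh)$, $|j|\le2$. The example is thus at $L^1(K)$ distance at least $c/M$ from every density of Proposition 1. No power-law stability holds relative to those densities. The example does belong to $\mathcal M(K)$, with $\kappa=-1/M$.

**The window is necessary.** Take standard normal noise and $\mu=(1-\frac1M)N(0,1)+\frac1MN(M,1)$. Let $f(x)=x$ for $x\le M/3$ and $f(x)=2M-x$ for $x\ge2M/3$, interpolating linearly. Up to an error $O(e^{-cM^2})$, this is a backward model with noise $N(0,\frac12)$, where $g(y)=y/2$ for $y<M/2$ and $g(y)=(3M-y)/2$ otherwise.

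However, $\partial_x\partial_y\log p$ equals $1$ near $(0,0)$ and $-1$ near $(M,M)$, and $p\ge c/M$ on unit squares around both points. On $[-M-1,M+1]^2$, the distance to $\mathcal M$ is therefore at least $c/M$. No power-law bound holds uniformly in the window.

## 6 Conclusions

Almost reversible additive noise models lie near one explicit finite-dimensional family, and the continuity of the mechanism determines the optimal rate. This holds for arbitrary causes and unrestricted backward models. Two limitations remain. The constant in Theorem 1 comes from compactness and is not explicit, and the forward noise density is assumed bounded, positive and $C^2$.

## A Proof of Proposition 1

By Fubini's theorem, $e^\xi,e^\nu,e^\eta,e^\varphi$ are integrable. Put $n=y-f(x)$, $\tilde n=x-g(y)$, $u=L_x=\varphi'(\tilde n)$ and $v=L_y=\nu'(n)$. Differentiating (4) gives $u+f'v=\xi'$ and $v+g'u=\eta'$. Hence

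$$(1-f'g')u=\xi'-f'\eta',\qquad(1-f'g')v=\eta'-g'\xi', \tag{5}$$

and also

$$L_{xy}=-f'(x)\nu''(n)=-g'(y)\varphi''(\tilde n). \tag{6}$$

Since $f$ is not constant and $\nu$ is not affine, $\{L_{xy}\ne0\}$ is nonempty. By (6), a component of this set has the form

$$\Omega=\{x\in I,\ n\in I'\}=\{y\in J,\ \tilde n\in J'\},$$

where $I,I',J,J'$ are components of $\{f'\ne0\}$, $\{\nu''\ne0\}$, $\{g'\ne0\}$, $\{\varphi''\ne0\}$, respectively.

*Every level curve of $n$ or $\tilde n$ in $\Omega$ contains a point with $f'g'\ne1$.* Suppose $f'g'=1$ along $y=n_1+f(x)$, $x\in I$. Then $\tilde n$ is constant on this curve, so $u$ and $v$ have constant values $u_1,v_1$ there. Thus $\xi'=u_1+f'v_1$ on $I$, and $\eta'=v_1+g'u_1$ on the open interval $n_1+f(I)$. By (5), $(1-f'g')(u-u_1)=0$ near the curve. Since $u_x=\varphi''\ne0$, continuity gives $f'(x)g'(y)=1$ near the curve. So $f'$ is a nonzero constant on $I$. This forces $I=\mathbb R$ and makes $\xi$ affine, contradicting integrability. The argument for $\tilde n$ is symmetric.

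*Smoothness.* We integrate the equation against test functions, a standard method for functional equations [9]. Suppose the six functions are $C^j$ on their intervals, with $j\ge2$. Take $(x_0,y_0)\in\Omega$ and a smooth $w$ supported near $y_0$. Set

$$\Phi_w(s):=\int\nu(y-s)w(y)\,dy, \tag{7}$$

which is $C^\infty$. For $x$ near $x_0$, equation (4) gives

$$\xi(x)\int w+\Phi_w(f(x))=\text{const}+(\varphi*W)(x),\qquad W=(w/|g'|)\circ g^{-1}\in C_c^{j-1}.$$

The right side is $C^{2j-1}$, hence $C^{j+1}$. If $w$ is the derivative of a narrow nonnegative bump, then $\int w=0$ and $\Phi_w'(f(x_0))\ne0$. Thus $f\in C^{j+1}(I)$. Taking $\int w=1$ then gives $\xi\in C^{j+1}(I)$, and symmetry handles $g$ and $\eta$. Equation (5), at points with $f'g'\neq1$, gives the same regularity for $\nu$ on $I'$ and $\varphi$ on $J'$. By induction all six are smooth on these intervals.

*The differential equations.* By (6), on $\Omega$,

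$$\frac{\partial_x\partial_y\log|L_{xy}|}{L_{xy}}=\frac{(\log|\nu''|)''}{\nu''}(n)=\frac{(\log|\varphi''|)''}{\varphi''}(\tilde n). \tag{8}$$

Up to a constant factor, the left side is the curvature of the metric $L_{xy}\,dx\,dy$, familiar from optimal transport [11]. Along a level curve of $\tilde n$ we have $dn/dy=1-f'g'$. The statement about level curves therefore shows that the middle function in (8) has zero derivative on $I'$. Call its value $2\kappa$.

It follows that $\log|\nu''|=2\kappa\nu+b_1n+\text{const}$ on $I'$. So $\nu''$ cannot tend to zero at a finite endpoint, and $I'=\mathbb R$. Likewise $J'=\mathbb R$. Then $\Omega=I\times\mathbb R=\mathbb R\times J$, so $\Omega=\mathbb R^2$. Integrating $\nu'''=(2\kappa\nu'+b_1)\nu''$ and its analogue for $\varphi$ yields (2). Integrability forces $\nu'',\varphi''<0$. Integrating $v+g'u=\eta'$ in $x$ along $y=0$, where $g'(0)\ne0$, gives $\xi\in\mathcal A(f,\nu)$.

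*The sign of $\kappa$ and the inequality $f'g'\ne1$.* If $\kappa\ne0$, a global solution $\nu'$ of the Riccati equation is bounded. It decreases between two real roots of the quadratic, so $\kappa>0$. The same applies to $\varphi'$. The linear equations for $e^{-\kappa L}$ then have distinct real characteristic roots, and

$$L=\ell-\kappa^{-1}\log(A_0+A_1e^{ax}+A_2e^{by}+A_3e^{ax+by}),$$

with $\ell$ affine and $ab\ne0$. Positivity at infinity in the four quadrants gives $A_i\ge0$.

If $\kappa=0$, then $L_{xy}$ is a nonzero multiple of $e^{a_1x+b_1y}$. If $a_1=0\ne b_1$, the function $L_{yy}=b_1L_y+b_0$ is affine and nonconstant in $x$. It then vanishes somewhere, which is impossible. By symmetry, either $a_1=b_1=0$ and $L$ is quadratic, or $a_1b_1\neq0$ and

$$L=\ell-A_1e^{a_1x}-A_2e^{b_1y}-A_3e^{a_1x+b_1y}.$$

Here $L_{xx},L_{yy}<0$ gives $A_i\ge0$.

In all three forms, the kernel of the Hessian of $L$ does not depend on the point. A nonzero kernel would make $L$ affine along a family of parallel lines, contradicting integrability. So the determinant $\nu''\varphi''(1-f'g')$ never vanishes. $\square$

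## B Proof of Theorem 1

For a sextuple $S=(\xi,\nu,f,\eta,\varphi,g)$, define the defect

$$\mathcal F[S]:=\xi(x)+\nu(y-f(x))-\eta(y)-\varphi(x-g(y)).$$

Lemma 1 converts a small gap into a regular sextuple with small defect. Lemma 2 solves the linearized equation. Lemma 3 shows that the defect controls the distance to exact solutions, by compactness and linearization in the manner of [10]. Constants do not depend on $k$, and statements about sequences are meant for large $k$.

**Lemma 1** *Let $P_k=(\mu_k,f_k,\nu_k)\to P=(\mu,f,\nu)$ in $\mathcal C$, with $\Delta(P_k)<\varepsilon_k\to0$. Put $\omega_k=\omega(\varepsilon_k)$. Then $P$ has a density as in Proposition 1, with sextuple $S$.*

*Given $K'=[-T',T']^2$, there are, along a subsequence, numbers $0<t_k=O(\varepsilon_k)$ and continuous sextuples $S_k=(\xi_k,\nu_k,\hat f_k,\eta_k,\varphi_k,\hat g_k)$ converging to $S$. The convergence is in $C^1[-T',T']$ for $\hat f_k,\hat g_k$ and locally uniform for the others, and*

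$$\|\mu_k^{t_k}-e^{\xi_k}\|_{L^1[-T',T']}+\|f_k-\hat f_k\|_{L^1[-T',T']}+\|\mathcal F[S_k]\|_{L^1(K')}=O(\omega_k).$$

*Proof.* **Step 1: the limit is a backward model.** Let $P_{k,y}(dx)=e^{\nu_k(y-f_k(x))}\mu_k(dx)$, with mass $r_k(y)$ and normalization $\pi_{k,y}$. Define $P_y,r,\pi_y$ likewise. Tightness and the common bound on the noise densities give $P_{k,y_k}\to P_y$ weakly whenever $y_k\to y$. In particular, $r_k\to r$ locally uniformly, and $r$ is positive and continuous.

Choose a backward model within $\varepsilon_k$ of $P_k$, with function $g_k$ and noise law $\rho_k$. Replacing its $y$-marginal by $r_k\,dy$ moves it by at most $\varepsilon_k$. With $\tau_s$ denoting translation by $s$, we obtain

$$\int r_ke_k\,dy\le2\varepsilon_k,\qquad e_k(y):=\|\pi_{k,y}-\tau_{g_k(y)}\rho_k\|. \tag{9}$$

Thus every $y$ is a limit of points $y_k$ with $e_k(y_k)\to0$. Take one such sequence and shift $g_k$ and $\rho_k$ oppositely so that $g_k(y_k)=0$. Then $\rho_k$ converges weakly to a probability measure $\rho$.

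For any other such sequence, $\tau_{g_k(y_k)}\rho_k\to\pi_y$. Tightness bounds $g_k(y_k)$, and distinct translates of $\rho$ differ. Hence there is a function $g$ with

$$\pi_y=\tau_{g(y)}\rho\quad\text{for all }y,\qquad g_k(y_k)\to g(y)\quad\text{whenever }y_k\to y,\ e_k(y_k)\to0. \tag{10}$$

The second assertion also holds along subsequences. The function $g$ is continuous because $\pi_y$ is weakly continuous. It is not constant, since independence of $x$ and $y$ would make $f(x)$ almost surely constant. All $\pi_y$ have the same support, so the support of $\rho$ is invariant under an interval of translations and equals $\mathbb R$.

**Step 2: a smooth substitute for $g_k$.** Choose $\psi\in C_c^\infty$ with $\int\psi\,d\rho=0$ and $\int\psi'\,d\rho\ne0$. Such a function exists, since otherwise $\rho'=c\rho$ as distributions, which no probability measure satisfies. After a further shift of size $o(1)$, we have $\int\psi\,d\rho_k=0$.

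The functions $H_k(y,s)=\int\psi(x-s)P_{k,y}(dx)$ converge locally in $C^2$ to the corresponding $H$. By (10), $H=0$ and $\partial_sH\ne0$ on the graph of $g$. So $g\in C^2$ by the implicit function theorem.

Fix a compact interval $J_0$ on which $g'\ne0$, and a compact interval $J\supset J_0\cup[-T',T']$. The implicit function theorem also gives $\hat g_k\to g$ in $C^2(J)$ with $H_k(y,\hat g_k(y))=0$. In a fixed neighborhood of the graph of $g$ over $J$, we have $|s-\hat g_k(y)|\le C|H_k(y,s)|$.

By (10) and compactness of $J$, there is $e_0>0$ such that $(y,g_k(y))$ lies in this neighborhood whenever $y\in J$ and $e_k(y)\le e_0$. Moreover, $|H_k(y,g_k(y))|\le Ce_k(y)$. At the points of $J$ with $e_k(y)>e_0$, redefine $g_k(y):=\hat g_k(y)$. Taking $E_k$ to be a large constant times the original $e_k$, we get on $J$

$$\|P_{k,y}-r_k(y)\tau_{g_k(y)}\rho_k\|+|g_k(y)-\hat g_k(y)|\le E_k(y),\qquad\int_JE_k=O(\varepsilon_k). \tag{11}$$

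**Step 3: an almost period of $\rho_k$.** For $y,y'\in J$, put $d=|y-y'|+E_k(y)+E_k(y')$. Let $\|\cdot\|_I$ denote total variation on a bounded interval $I$. Then $|g_k(y)-g_k(y')|\le Cd$ and $\|P_{k,y}-P_{k,y'}\|_I\le C_Id$. For a fixed smooth bump $\chi\ge0$, equation (11) gives

$$r_k(y)\int\chi\,d\rho_k=\int\chi(x-g_k(y))P_{k,y}(dx)+O(E_k(y)).$$

Hence $|r_k(y)-r_k(y')|\le Cd$. Using (11) again,

$$\|\tau_{g_k(y)}\rho_k-\tau_{g_k(y')}\rho_k\|_I\le C_Id.$$

Let $y'=y+M\varepsilon_k$ for a fixed $M$. Averaging over the left half of $J_0$, we find $y$ with $E_k(y)+E_k(y')\le C_1\varepsilon_k$, where $C_1$ does not depend on $M$. Since $|\hat g_k'|$ is bounded below on $J_0$, a large $M$ makes $t=t_k:=|g_k(y)-g_k(y')|$ lie in $[\varepsilon_k,C\varepsilon_k]$. As $g_k$ is uniformly bounded on $J$,

$$\|\rho_k-\tau_t\rho_k\|_I\le C_I\,t\quad\text{for every bounded }I.$$

The distributional derivative of $\rho_k^t$ is $(\rho_k-\tau_t\rho_k)/t$. So $\rho_k^t$ has uniformly bounded variation on bounded intervals. Replacing the shift $g_k(y)$ by $\hat g_k(y)$ therefore changes $\rho_k^t$ by $O(E_k(y))$ in $L^1(I)$.

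Convolve the measures in (11) with the uniform law on $[0,t]$. On $I\times J$, the blurred $P_{k,y}$ has density $\mu_k^t(x)\big(e^{\nu_k(y-f_k(x))}+O(\omega(t))\big)$. By concavity, $\varepsilon_k+\omega(t)=O(\omega_k)$. Hence

$$\int_{I\times J}\big|\mu_k^t(x)e^{\nu_k(y-f_k(x))}-r_k(y)\rho_k^t(x-\hat g_k(y))\big|\,dx\,dy=O(\omega_k). \tag{12}$$

**Step 4: passing to logarithms.** Let $W\ge0$ be a smooth bump supported in the interior of $g(J_0)$. Put $w_k=W(\hat g_k)|\hat g_k'|$ on $J_0$, and

$$A_k(x)=\int_{J_0}e^{\nu_k(y-f_k(x))}\frac{w_k(y)}{r_k(y)}\,dy,\qquad \xi_k=\log\frac{W*\rho_k^t}{A_k}.$$

The $A_k$ converge locally uniformly to a positive continuous function $A$. Since $\rho$ has full support, $\xi_k\to\xi:=\log((W*\rho)/A)$ locally uniformly. Integrating the difference in (12) against $w_k/r_k$ gives $\|\mu_k^t-e^{\xi_k}\|_{L^1(I)}=O(\omega_k)$.

The same integration of the exact identity (10) gives $\mu=e^\xi dx$. So $\rho$ has a positive continuous density $e^\varphi$, and (4) holds with $\eta=\log r$.

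Take $I=[-R,R]$ with $R=T'+2\max_J|g|+1$. Choose $y_k\in J$ for which the $x$-integral in (12) is $O(\omega_k)$. Set $\eta_k=\log r_k$, and define $\varphi_k$ by

$$\varphi_k(x-\hat g_k(y_k))=\xi_k(x)+\nu_k(y_k-f_k(x))-\eta_k(y_k).$$

By (4), $\varphi_k\to\varphi$ locally uniformly. Also, $\rho_k^t-e^{\varphi_k}$ is $O(\omega_k)$ in $L^1(I-\hat g_k(y_k))$. Substitute $e^{\xi_k}$ and $e^{\varphi_k}$ into (12), restricted to $K'$. Both products are now bounded below, so

$$\|\xi_k(x)+\nu_k(y-f_k(x))-\eta_k(y)-\varphi_k(x-\hat g_k(y))\|_{L^1(K')}=O(\omega_k). \tag{13}$$

**Step 5: regularity of the limit.** The identity $r(y)\int\chi\,d\rho=\int\chi(x-g(y))P_y(dx)$ shows that $\eta\in C^2$. Fixing $x$ in (4) and varying $y$ in the interior of $J_0$ shows that $\varphi$ is $C^2$ on the interior of $x-g(J_0)$. As $x$ is arbitrary, $\varphi$ and $L$ are $C^2$ everywhere.

Given $x_0$, choose $w\in C_c^\infty$ with $\int w=0$ and $\Phi_w'(f(x_0))\ne0$, which is possible because $\nu$ is not affine. Then $\Phi_w(f(x))=\int L(x,y)w(y)\,dy$ shows that $f$ is $C^2$ near $x_0$. Hence $f,\xi\in C^2$, and Proposition 1 applies.

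**Step 6: a smooth substitute for $f_k$.** Let $w$ be the derivative of a nonnegative bump supported in $(-T',T')$. Since $\nu''<0$, we have $\Phi_w'<0$ everywhere. Define $\Phi_{k,w}$ as in (7) using $\nu_k$, and put

$$B_k(x)=\int\big[\eta_k(y)+\varphi_k(x-\hat g_k(y))\big]w(y)\,dy.$$

We now know that $g'$ never vanishes. As $\hat g_k\to g$ in $C^2$, the substitution $z=x-\hat g_k(y)$ shows that $B_k\to\Phi_w\circ f$ locally in $C^1$. Thus $\hat f_k:=\Phi_{k,w}^{-1}\circ B_k\to f$ in $C^1[-T',T']$, where the inverse is taken on a large fixed interval.

Integrating the difference in (13) against $w$ gives $\|f_k-\hat f_k\|_{L^1[-T',T']}=O(\omega_k)$. The $\nu_k$ are uniformly Lipschitz on bounded sets, so we may replace $f_k$ by $\hat f_k$ in (13). $\square$

**A family of exact solutions.** Fix $S$ as in Proposition 1, with $L=L_{\theta_0}$. On any prescribed compact intervals and for $\theta$ near $\theta_0$, define

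$$\nu_\theta(z)=L_\theta(0,z+f(0))-\xi(0),\qquad \nu_\theta'(-f_\theta(x))=\partial_yL_\theta(x,0),\qquad \xi_\theta(x)=L_\theta(x,0)-\nu_\theta(-f_\theta(x)).$$

The middle equation determines $f_\theta$ near $f$, because $\nu''<0$. The functions $\partial_yL_\theta(x,\cdot)$ and $\nu_\theta'(\cdot-f_\theta(x))$ solve the same Riccati equation and agree at $0$. Hence $L_\theta=\xi_\theta(x)+\nu_\theta(y-f_\theta(x))$. Construct the backward triple symmetrically.

The change $(\xi,\nu,f)\mapsto(\xi+s_1,\ \nu(\cdot+s_2)-s_1,\ f+s_2)$ and its backward analogue preserve $L_\theta$. Including these four parameters, we obtain a smooth family $S_\vartheta$ with $\mathcal F[S_\vartheta]=0$ and $S_{\vartheta_0}=S$. The parameter $\vartheta$ ranges over a small closed ball around $\vartheta_0$ in $\mathbb R^{13}$.

Let $D$ be a closed disc centered at the origin and contained in the interior of $K'$. Let $Z_1,\dots,Z_4$ be its images under the four *coordinates* $x,y,n,\tilde n$ of $S$. For a sextuple, let $\|\cdot\|_D$ be the sum of the $L^1$ norms of $\xi,f$ on $Z_1$, of $\eta,g$ on $Z_2$, of $\nu$ on $Z_3$, and of $\varphi$ on $Z_4$.

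If $\|S_\vartheta-S\|_D=0$, then $\vartheta=\vartheta_0$. Indeed, $L|_D$ determines the coefficients in (2), because $L_x$ and $L_y$ range over intervals. It also determines $c_0,\dots,c_3$, and the four remaining parameters must then vanish.

**Lemma 2** *Let $h=(\dot\xi,\dot\nu,\dot f,\dot\eta,\dot\varphi,\dot g)$ be smooth on the interiors of the $Z_i$. Suppose that in the interior of $D$*

$$\dot\xi(x)+\dot\nu(n)-\nu'(n)\dot f(x)=\dot\eta(y)+\dot\varphi(\tilde n)-\varphi'(\tilde n)\dot g(y). \tag{14}$$

*Then $h$ is a directional derivative of $S_\vartheta$ at $\vartheta_0$.*

*Proof.* Call the common value in (14) $\dot L$. The forward and backward log-densities of $S+sh$ both equal $L+s\dot L+O(s^2)$, locally with all derivatives. Evaluate the left side of (8) on each, and differentiate at $s=0$. Since both functions on the right of (8) are constant at $s=0$, the variation of their arguments contributes nothing. We obtain a function of $n$ equal to a function of $\tilde n$. As $f'g'\ne1$, both equal one constant $2\dot\kappa$.

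For $\nu_s=\nu+s\dot\nu$, this says $(\log|\nu_s''|)''=2(\kappa+s\dot\kappa)\nu_s''+O(s^2)$, and the same holds for $\varphi+s\dot\varphi$. Integrating twice as in Appendix A, we see that $L+s\dot L$ satisfies (2) up to $O(s^2)$, with coefficients depending smoothly on $s$.

At the origin, $L_\theta$ and its $x$-, $y$- and $xy$-derivatives are $c_0,\ c_1,\ c_2,\ c_3+\kappa c_1c_2$. We can therefore choose $\dot\theta$ to match the derivatives of the five coefficients and these four initial values of $\dot L$. The difference $V=\dot L-\partial_\theta L_{\theta_0}\cdot\dot\theta$ satisfies

$$V_{xx}=(2\kappa L_x+a_1)V_x,\qquad V_{yy}=(2\kappa L_y+b_1)V_y,$$

with $V=V_x=V_y=V_{xy}=0$ at the origin. The first equation and its $y$-derivative give $V=V_y=0$ on the $x$-axis. The second then gives $V=0$.

After subtracting this tangent vector from $h$, both sides of (14) vanish. Differentiating the left side in $y$ gives $\dot f(x)=\dot\nu'(n)/\nu''(n)$. So $\dot f$ is a constant $s_2$, and then $\dot\nu=s_2\nu'-s_1$ and $\dot\xi=s_1$ for a constant $s_1$. This is the tangent vector of the change described above. The backward side is treated in the same way. $\square$

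**Lemma 3** *If $S_k\to S$ as in Lemma 1 and $\|\mathcal F[S_k]\|_{L^1(K')}=O(\omega_k)$, then $\|S_k-S_{\vartheta_k}\|_D=O(\omega_k)$ for some $\vartheta_k\to\vartheta_0$.*

*Proof.* Let $\vartheta_k$ minimize $\|S_k-S_\vartheta\|_D$, with minimum $\delta_k$. Then $\delta_k\to0$ and $\vartheta_k\to\vartheta_0$. Suppose that $\delta_k/\omega_k\to\infty$ along a subsequence. Put

$$h_k=(\dot\xi_k,\dot\nu_k,\dot f_k,\dot\eta_k,\dot\varphi_k,\dot g_k):=(S_k-S_{\vartheta_k})/\delta_k,$$

so that $\|h_k\|_D=1$. Let $n_k=y-\hat f_k(x)$ and $\tilde n_k=x-\hat g_k(y)$. Subtracting $\mathcal F[S_{\vartheta_k}]=0$ gives the exact identity

$$\dot\xi_k(x)-v_k\dot f_k(x)+\dot\nu_k(n_k)-\dot\eta_k(y)+u_k\dot g_k(y)-\dot\varphi_k(\tilde n_k)=\mathcal F[S_k]/\delta_k. \tag{15}$$

Here $v_k$ is the mean of $\nu_{\vartheta_k}'$ between $y-f_{\vartheta_k}(x)$ and $n_k$, and $u_k$ is defined symmetrically. They converge uniformly to $\nu'(n)$ and $\varphi'(\tilde n)$. The right side of (15) tends to zero in $L^1(K')$. We show that $h_k$ has a convergent subsequence.

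By Proposition 1, the gradients of $x,y,n,\tilde n$ are pairwise independent. Consequently, *each value $z_0\in Z_i$ is attained at a point of $D$ where the other three coordinates are interior to their intervals.* For an interior value, take a point in the interior of $D$. An endpoint is attained on the circle, at a point where the gradient of that coordinate is normal to the circle. No other coordinate has a normal gradient there, so no other is extremal.

Work in a small neighborhood of such a point. Let $z$ be the $i$-th of the functions $x,y,n_k,\tilde n_k$, restricted to values in $Z_i$ near $z_0$. Parametrize its level curves by $s=y$ if $i\in\{1,4\}$, and by $s=x$ otherwise. Multiply (15) by a smooth bump $w(s)$ of small support and integrate in $s$. The right side tends to zero in $L^1(dz)$.

Consider a term containing a component $b_k$ of $h_k$ whose argument is the $j$-th coordinate, $j\ne i$. By transversality, this coordinate can serve as the integration variable. The term becomes

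$$\int_{Z_j}W_k(z,z')\,b_k(z')\,dz'.$$

The kernels $W_k$ are continuous and converge uniformly, because $\hat f_k$ and $\hat g_k$ converge in $C^1$. Since $\|b_k\|_{L^1(Z_j)}\le1$, these functions of $z$ are uniformly bounded and equicontinuous.

For $i=3$, it follows that near $z_0$ the function $\dot\nu_k$ is the sum of a bounded equicontinuous sequence and a sequence tending to zero in $L^1$. For $i=1$, the same holds for

$$\dot\xi_k(x)\int w\,dy-\dot f_k(x)\int v_kw\,dy.$$

As $\nu'$ is strictly monotone, two bumps on disjoint intervals give an invertible limiting $2\times2$ coefficient matrix. So the conclusion holds for $\dot\xi_k$ and $\dot f_k$ separately. The cases $i=2,4$ are symmetric.

Cover each closed interval $Z_i$ by finitely many such neighborhoods and apply the Arzelà–Ascoli theorem. Along a subsequence, $\|h_k-h\|_D\to0$ for a continuous $h$. Passing to the limit in (15) on compact subsets of the interior of $D$ gives (14). The same integrations applied to (14) have smooth kernels, so $h$ is smooth on the interiors of the $Z_i$.

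By Lemma 2, $h=\partial_\vartheta S_{\vartheta_0}\cdot\zeta$ for some vector $\zeta$. The parameter $\vartheta_k+\delta_k\zeta$ lies in the ball, and

$$\|S_k-S_{\vartheta_k+\delta_k\zeta}\|_D\le\delta_k\|h_k-h\|_D+o(\delta_k)<\delta_k.$$

This contradicts minimality. $\square$

**Completion of the proof.** Suppose no constant works. For each $k$, choose $P_k\in\mathcal C$ and $\varepsilon_k>\Delta(P_k)$ for which the conclusion fails with $C=k$. Each of the three approximating families contains arbitrarily small positive functions, so the conclusion is trivial when $C\omega(\varepsilon)\ge2$. Hence $\varepsilon_k\to0$. Pass to a convergent subsequence of $P_k$.

Choose $D$ so large that its interior contains $K$ and that $Z_3\supset[-T,T]$. Then choose $K'$ and apply Lemmas 1 and 3. Write $(\bar\xi,\bar\nu,\bar f)$ for the forward triple of $S_{\vartheta_k}$. The differences $\xi_k-\bar\xi$ and $f_k-\bar f$ are $O(\omega_k)$ in $L^1(Z_1)$, and $b:=\nu_k-\bar\nu$ is $O(\omega_k)$ in $L^1(Z_3)$. All functions involved are uniformly bounded, so exponentiating proves (a) and (c) with a fixed constant.

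For (b), the calculation in Appendix A shows that $\bar\xi$ belongs to $\mathcal A(\bar f,\bar\nu)$ on $[-T,T]$, with bounded coefficients. Since $|\bar f'|$ is bounded below, $b(-\bar f)$ is $O(\omega_k)$ in $L^1[-T,T]$. Integration by parts gives

$$\int_0^xb'(-\bar f)\,ds=\frac{b(-\bar f(0))}{\bar f'(0)}-\frac{b(-\bar f(x))}{\bar f'(x)}-\int_0^xb(-\bar f)\frac{\bar f''}{\bar f'^2}\,ds.$$

Thus replacing $\bar\nu$ by $\nu_k$ in the formula for $\bar\xi$ costs $O(\omega_k)$ in $L^1$, after absorbing a bounded constant into $\alpha_0$. Replacing $\bar f$ by $f_k$ then also costs $O(\omega_k)$, because $\nu_k$ and $\nu_k'$ are uniformly Lipschitz on bounded sets. Exponentiating proves (b).

All three bounds hold with a fixed constant along a subsequence, contradicting the choice of $P_k$. Finally, if $\Delta(P)=0$, Lemma 1 applied to the constant sequence shows that $P$ is as in Proposition 1. The converse is immediate. $\square$

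## C Proof of Corollary 1

Blurring by $t\le C\varepsilon$ changes the joint density by at most $B\omega(t)\le B\max(1,C)\,\omega(\varepsilon)$ in $L^1$. Combine this with Theorem 1(a) and let $\varepsilon\downarrow\Delta(P)$. $\square$

## D Proof of Corollary 2

We adapt the reduction to two variables in [4]. Let $\|P-Q\|<\varepsilon$. As long as the last remaining variable in the order of $Q$ is a sink of the remaining part of $G$, delete it from both models. This preserves the other equations and does not increase the distance. Since the order is not topological for $G$, the process stops at a last variable $i$ that has a child.

Let $j$ be the last remaining child of $i$ in a topological order of $G$. Let $Z$ be the remaining proper descendants of $j$, and let $B$ be the remaining nodes outside $Z\cup\{i,j\}$. Conditionally on $x_B=s$, the pair $(x_i,x_j)$ follows a law $P_s$ of the form (1), with noise $e^{\nu_j}$.

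No node of $Z$ is a child of $i$. So $x_Z$ is a function of $(x_B,x_j)$ and the independent noises $n_Z$, and the law of $x_i$ given all other remaining variables is a kernel $\pi_{x_B,x_j}$. If $g$ and $\rho$ are the function and noise law of $x_i$ under $Q$, the argument for (9) gives

$$E_P\|\pi_{x_B,x_j}-\tau_{g(x_B,x_j,x_Z)}\rho\|\le2\varepsilon.$$

Fix a value of $n_Z$ for which the conditional expectation satisfies the same bound. It follows that $\Delta(P_s)$ is bounded by a function of $s$ whose mean is at most $2\varepsilon$.

Suppose the corollary fails. Then there are $P_k\to P$ and $\varepsilon_k>\|P_k-Q_k\|$, with the same $i,j,B$ for all $k$, such that $D_T(\nu_{k,j})/\omega(\varepsilon_k)\to\infty$. Choose a closed ball of values $s$ on which the limiting $f_j$ takes different values at two fixed values of $x_i$. If $B$ is empty, no choice is needed. The probability of this ball under $P_k$ is bounded below, so it contains points $s_k$ with $\Delta(P_{k,s_k})<C\varepsilon_k$. We may assume $s_k\to s$.

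The cause density of $P_{k,s_k}$ is proportional to a translate of the density of $n_i$, which converges in $L^1$, times positive, uniformly bounded factors that converge pointwise. Hence $P_{k,s_k}\to P_s$ as models. A tail of this sequence and its limit form a compact class with modulus $\omega$. Theorem 1(c) gives $D_T(\nu_{k,j})=O(\omega(\varepsilon_k))$, a contradiction. $\square$
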